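# Closed Frequent Patterns in Edge Injective Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth, Bringmann, and De Raedt showed that the frequent subhypergraphs of edge injective hypergraphs can be listed in incremental polynomial time. We ask whether this remains true for the *closed* frequent patterns, as it does for itemsets. We show that these patterns, connected or not, can be listed in incremental time $N^{O(\log N)}$, where $N$ is the combined size of input and output. Under the Exponential Time Hypothesis, total time $N^{o(\log N)}$ is impossible even for two transactions. We also determine what governs the exponent. It is $\log_2\rho+O(1)$ if no label occurs more than $\rho$ times in an edge, and $\log_2 c+O(1)$ if every edge has at most $n^c$ label-preserving permutations, where $n$ is the input size and $c\ge1$. Under the Strong Exponential Time Hypothesis, the first exponent is optimal up to the additive constant and the second is asymptotically optimal. In particular, the problem is solvable in incremental polynomial time for edge injective graphs and for rank $O(\log n/\log\log n)$.

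## 1 Introduction

The frequent patterns of a database are often too numerous to be listed. A standard remedy is to list only the *closed* ones, which cannot be extended without losing a transaction (see, e.g., [14,16]). They determine all frequent patterns and their supports, and they can be exponentially fewer. Closed frequent itemsets can be listed efficiently [14], and so can closed frequent connected subgraphs of graphs with unique vertex labels [2]. For trees, in contrast, there is no output-polynomial algorithm unless P = NP [8]. For unordered rooted trees, the problem is tractable at height two and at least as hard as hypergraph dualization at height three [10].

In this paper we consider the *edge injective* hypergraphs of Horváth, Bringmann, and De Raedt [5]. In such a hypergraph, an edge is identified by the multiset of its vertex labels, but a vertex need not be identified by its label. The class thus models named relationships among possibly anonymous objects. It is the largest class for which frequent patterns are shown in [5] to be enumerable in incremental polynomial time, and in this respect it behaves like itemsets. We ask whether it also behaves like itemsets for closed patterns. To our knowledge, this question has not been studied, even for graphs.

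The positive results of [2,10,14] rely on each pattern having a unique closure. In edge injective hypergraphs, a pattern can have exponentially many closed extensions with the same support. Our main contribution is an algorithm that overcomes this difficulty, together with matching lower bounds. The table summarizes the results. Here $n$ is the input size, $N$ is the combined size of input and output, and logarithms are to base 2.

| restriction on each edge | incremental time | excluded total time |
|---|---|---|
| none | $N^{\log n+O(1)}$ | $N^{o(\log N)}$ (ETH) |
| each label at most $\rho$ times | $N^{\log\rho+O(1)}$ | $O(N^{\lfloor\log\rho\rfloor+2-\varepsilon})$ (SETH) |
| at most $n^c$ label-preserving permutations, $c\ge 1$ | $N^{\log c+O(1)}$ | $O(N^{(1-\varepsilon)\log c})$ for large $c$ (SETH) |
| at most $r$ vertices | $r!\cdot N^{O(1)}$ | $N^{O(1)}$ if $r/\log n\to\infty$ (ETH) |

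Hypergraph dualization was recently shown to have no output-polynomial algorithm under ETH [9], but it is solvable in time $N^{o(\log N)}$ [4]. Under ETH, our problem therefore takes strictly more time than dualization, while remaining quasi-polynomial.

We build on several known ideas. The comparison of indexed set families by inclusion–exclusion, and the even and odd subsets as its extremal example, go back to Berge and Rado [1]. Müller [12] used a similar count in edge reconstruction. Combining a bounded number of known solutions into a new one is familiar from dualization in bounded dimension [3]. Our reduction splits the variables of a formula as in [13,15]. The new steps are to localize the embedding test to a few vertices of one edge, to recover a closure operator there, and to handle changing supports and connectivity.

Section 2 fixes the notation and Section 3 defines the problem. Section 4 contains the negative results, the algorithm, and the tractable cases. Section 5 lists some open questions.

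## 2 Notions and Notations

**Hypergraphs.** Following [5], a *hypergraph* $H$ has a finite vertex set $V_H$, a set $\mathcal E_H$ of nonempty *edges* whose union is $V_H$, and a labeling $\lambda_H:V_H\to\mathbb N$. We take its *size* to be $\sum_{e\in\mathcal E_H}|e|$. It is *connected* if the intersection graph of its edges is connected. For $S\subseteq\mathcal E_H$, the *subhypergraph* $H[S]$ consists of the edges in $S$ and their vertices. Isomorphisms preserve labels, and isomorphic hypergraphs are identified. We write $P\preccurlyeq H$ if $P$ is isomorphic to a subhypergraph of $H$.

**Edge Injective Hypergraphs.** The *name* of an edge is the multiset of its vertex labels. A hypergraph is *edge injective* if its edges have distinct names. Let $H$ and $G$ be edge injective. For $e\in\mathcal E_H$, let $e^G$ be the edge of $G$ with the same name, if there is one. Any embedding of $H[S]$ into $G$ must map each $e\in S$ onto $e^G$. In particular, $H[S]\preccurlyeq H[S']$ if and only if $S\subseteq S'$.

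**Cells.** Suppose that $e^G$ exists for all $e\in S$. For a label $a$ and a nonempty $X\subseteq S$, define the *cell*

$$V_a^G(S,X)=\{v\in V_G:\ \lambda_G(v)=a\text{ and }\{e\in S: v\in e^G\}=X\}.$$

This includes the case $G=H$. For nonempty $T\subseteq S$, let

$$\Delta_a(T)=|V_a^H(T,T)|-|V_a^G(T,T)|.$$

Thus $\Delta_a(T)$ compares the numbers of vertices with label $a$ that lie in all edges of $T$. By inclusion–exclusion,

$$|V_a^H(S,X)|-|V_a^G(S,X)|=\sum_{X\subseteq T\subseteq S}(-1)^{|T\setminus X|}\Delta_a(T).\tag{1}$$

**Lemma 1.** *We have $H[S]\preccurlyeq G$ if and only if $e^G$ exists for every $e\in S$ and $\Delta_a(T)=0$ for all labels $a$ and all nonempty $T\subseteq S$. This can be decided in polynomial time.*

*Proof.* An embedding that maps each $e\in S$ onto $e^G$ exists exactly when the corresponding cells $V_a^H(S,X)$ and $V_a^G(S,X)$ have equal sizes. This can be tested by sorting the vertices by label and incident edges. If all $\Delta_a(T)$ vanish, the sizes agree by (1). Conversely, $H[S]\preccurlyeq G$ implies $H[T]\preccurlyeq G$, and hence $\Delta_a(T)=0$. □

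**Complexity Hypotheses.** Let $\mathrm{SAT}_D$ be the satisfiability problem for CNF formulas with $q$ variables and at most $Dq$ clauses. By the sparsification lemma [7], the Exponential Time Hypothesis and its strong version [6] have the following consequences, which are all we use.

- (ETH) There are $\delta>0$ and $D$ such that $\mathrm{SAT}_D$ cannot be solved in time $O(2^{\delta q})$.
- (SETH) For every $\delta>0$ there is a $D$ such that $\mathrm{SAT}_D$ cannot be solved in time $O(2^{(1-\delta)q})$.

## 3 Closed Frequent Hypergraph Mining

We treat two variants together. In the *unrestricted variant*, a *pattern* is any hypergraph with at least one edge. In the *connected variant*, it must also be connected. A *database* $\mathcal D$ is a finite family of edge injective hypergraphs, called *transactions*. The *support* of a pattern $P$ is $\{G\in\mathcal D:P\preccurlyeq G\}$. The pattern $P$ is *closed* if no other pattern $P'$ with $P\preccurlyeq P'$ has the same support.

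**The Closed Mining Problem:** *Given* a database $\mathcal D$ and an integer $t>0$, *list* without repetition the closed patterns that are *frequent*, i.e., whose support has at least $t$ members.

Let $n\ge2$ be the total size of the transactions. We assume that the labels are at most $n$. An algorithm runs in *total time* $f(N)$ if it halts within $f(N)$ steps, where $N$ is $n$ plus the total size of all closed frequent patterns. It runs in *incremental time* $f(N)$ if, moreover, each pattern is printed within $f(N)$ steps, where $N$ now counts only the input and the patterns printed so far. For polynomial $f$, these are output-polynomial and incremental polynomial time.

Let $\mu_a(e)$ be the number of vertices with label $a$ in an edge $e$. We use three parameters, with maxima taken over all edges of all transactions:

$$r=\max_e|e|,\qquad \rho=\max_{e,a}\mu_a(e),\qquad \gamma=\max_e\prod_a\mu_a(e)!\,.$$

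Thus $r$ is the *rank*, and $\gamma$ is the largest number of label-preserving permutations of a single edge. Clearly $\rho\le r\le n$ and $\gamma\le r!$.

Closed itemsets are determined by their supports. The next example shows that this fails already for edge injective graphs.

**Proposition 2.** *For every $s\ge 1$ there are two edge injective graphs with $4s$ edges each, and a pattern contained in both, that has $2^s$ closed extensions with the same support. This holds in both variants.*

*Proof.* Let $H$ consist of the 4-cycles $z\,a_i\,x_i\,b_i$, $1\le i\le s$, which share only $z$. Give all vertices different labels. Obtain $G$ by splitting each $x_i$ into two leaves that keep its label. A subgraph of $H$ embeds into $G$ exactly when it omits $a_ix_i$ or $b_ix_i$ for every $i$. There are $2^s$ maximal such subgraphs. Each is connected and contains the star at $z$. □

## 4 The Complexity of Closed Mining

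All results of this section hold for both variants.

### 4.1 Negative Results

Let $B$ be a finite set. A *rule of length* $\ell\ge2$ is a tuple $(B_1,\dots,B_\ell)$ of pairwise disjoint subsets of $B$. A set $S\subseteq B$ *violates* the rule if it meets every $B_j$.

**Lemma 3.** *For any $m$ rules of length at most $d$, there are edge injective hypergraphs $H_0,H_1$ with edges indexed by $B$ and the following properties.*

(i) *The closed frequent patterns of $\{H_0,H_1\}$ for $t=2$ are the hypergraphs $H_0[S]$, where $S$ is a maximal nonempty set violating no rule.*

(ii) *Each edge has two labels of multiplicity one and at most $m$ further labels, each of multiplicity at most $2^{d-2}$.*

*Proof.* For $p\in\{0,1\}$, give $H_p$ a vertex $*$ and a vertex $b$ for every $b\in B$, each with a label of its own. For each rule $R$ of length $\ell$, add the vertices $(R,x)$ with $x\in\{0,1\}^\ell$ and $\sum_jx_j\equiv p\pmod 2$, all labeled $R$. The edge indexed by $b$ is

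$$\{*,b\}\cup\{(R,x): R=(B_1,\dots,B_\ell),\text{ and } b\in B_j,\ x_j=1\text{ for some }j\}.$$

Delete the vertices that lie in no edge.

In both hypergraphs, the label $R$ occurs in this edge $2^{\ell-2}$ times if $b\in\bigcup_jB_j$, and does not occur otherwise. This gives (ii) and shows that the two edges indexed by $b$ have the same name. The vertices $b$ ensure edge injectivity, and $*$ makes every subhypergraph connected.

We apply Lemma 1 to $H_0$ and $H_1$. For nonempty $T\subseteq B$, the number $\Delta_a(T)$ can be nonzero only if $a$ is a rule $R=(B_1,\dots,B_\ell)$ and $T\subseteq\bigcup_jB_j$. In this case, with $I=\{j:T\cap B_j\ne\emptyset\}$,

$$\Delta_R(T)=\sum_{x:\ x_j=1\text{ for all }j\in I}(-1)^{x_1+\dots+x_\ell}.$$

This is nonzero exactly when $I=\{1,\dots,\ell\}$. Hence $H_0[S]\preccurlyeq H_1$ if and only if $S$ violates no rule, and (i) follows. □

**Theorem 4.** *The following hold for the closed mining problem, even if $|\mathcal D|=t=2$.*

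(i) *Under ETH, it cannot be solved in total time $N^{o(\log N)}$.*

(ii) *Under SETH, for every integer $\rho_0\ge1$ and every $\varepsilon>0$, it cannot be solved in total time $O(N^{\lfloor\log\rho_0\rfloor+2-\varepsilon})$ on databases with $\rho\le\rho_0$.*

(iii) *Under SETH, for every $\varepsilon>0$ and every sufficiently large $c$, it cannot be solved in total time $O(N^{(1-\varepsilon)\log c})$ on databases with $\gamma\le n^c$.*

(iv) *Under ETH, for every function $g$ tending to infinity, it cannot be solved in output-polynomial time on databases with $\rho\le g(n)$, $\gamma\le n^{g(n)}$, and $r\le g(n)\log n$.*

*Proof.* Let $F$ be a CNF formula with $q$ variables and $m\le Dq$ clauses, and let $2\le d\le q$. Split the variables into $d$ nonempty groups of size at most $\lceil q/d\rceil$. Let $A_j$ be the set of assignments to the $j$th group, and let $B$ be the disjoint union of the $A_j$. For each clause, form the rule $(B_1,\dots,B_d)$ in which $B_j$ consists of the members of $A_j$ that satisfy no literal of the clause. A set $S\subseteq B$ violates no rule exactly when every total assignment composed of members of $S$ satisfies $F$.

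Apply Lemma 3. The size $n$ of the database and the time to construct it are at most $2^{q/d+d}\operatorname{poly}(q)$. Since $n\ge|B|\ge2^{q/d}$, we have $m\le Dd\log n$, and therefore

$$\rho\le2^{d-2},\qquad \gamma\le2^{d2^dm}\le n^{Dd^22^d},\qquad r\le2+Dd2^d\log n.\tag{2}$$

If $F$ is unsatisfiable, the closed frequent patterns are exactly the $d$ hypergraphs $H_0[B\setminus A_j]$, so

$$N\le(d+1)n\le2^{q/d+d}\operatorname{poly}(q).\tag{3}$$

If $F$ is satisfiable, some closed frequent pattern meets every $A_j$. We can thus decide satisfiability by running a mining algorithm for the time it is allowed under (3). The formula is unsatisfiable if and only if the algorithm halts in that time with exactly the $d$ patterns above. In particular, for fixed $d$ and $h\ge1$, total time $O(N^h)$ solves $\mathrm{SAT}_D$ in time $2^{hq/d}\operatorname{poly}(q)$. We may assume $\varepsilon<1$.

(i) Take $d=\lceil\sqrt q\rceil$. Then (3) gives $N\le2^{O(\sqrt q)}$, so $N^{o(\log N)}\le2^{o(q)}$, contrary to ETH.

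(ii) Take $d=\lfloor\log\rho_0\rfloor+2$, so that $\rho\le\rho_0$. For every $D$, this solves $\mathrm{SAT}_D$ in time $2^{(1-\varepsilon/d)q}\operatorname{poly}(q)$, contrary to SETH.

(iii) Let $D$ be given by SETH for $\delta=\varepsilon/3$. Let $d$ be the largest integer with $Dd^22^d\le c$, so that $\gamma\le n^c$. As $c\to\infty$, we have $d=(1-o(1))\log c$. For large $c$, therefore, $(1-\varepsilon)\log c\le(1-\varepsilon/2)d$. This solves $\mathrm{SAT}_D$ in time $2^{(1-\varepsilon/2)q}\operatorname{poly}(q)$, a contradiction.

(iv) Let $\delta$ and $D$ be given by ETH, suppose that the total time is $O(N^h)$, and fix $d>\max\{1,h/\delta\}$. By (2), the database satisfies all three restrictions once $q$ is large. This solves $\mathrm{SAT}_D$ in time $O(2^{\delta q})$, a contradiction. □

Lemma 3 also shows that the exponent cannot be confined to the input size. Mary [11, Corollary 6.2] proved the following under SETH. For every integer $s\ge2$ and every $h<s$, the minimal transversals of hypergraphs of rank at most $2s$ cannot be listed in total time $\operatorname{poly}(n)(K+1)^h$, where $n$ is the input size and $K$ is the number of solutions.

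**Corollary 5.** *Under SETH, for every integer $s\ge2$ and every $h<s$, the $K$ closed frequent patterns of a database with $\rho\le4^{s-1}$ cannot be listed in total time $\operatorname{poly}(n)(K+1)^h$. In particular, polynomial delay is impossible for $\rho\le4$.*

*Proof.* A vertex that forms a singleton edge belongs to every transversal and can be removed together with the edges containing it. Turn each remaining edge $\{b_1,\dots,b_\ell\}$ into the rule $(\{b_1\},\dots,\{b_\ell\})$. The maximal sets violating no rule are the complements of the minimal transversals. Now apply Lemma 3 with $d=2s$. □

### 4.2 The Algorithm

The algorithm has a parameter $k\ge1$, which is the number of known patterns it combines in its main step. Let

$$\beta_k=\max_e\prod_a\left\lfloor\mu_a(e)/2^{k-1}\right\rfloor!\,,$$

where $e$ again ranges over all edges of all transactions.

**Theorem 6.** *For every $k\ge1$, the closed mining problem can be solved in incremental time $\beta_kN^{k+O(1)}$. The constant in the exponent is absolute.*

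The proof occupies the rest of this subsection.

**Combining Embeddings.** Let $H$ and $G$ be edge injective and let $S\subseteq\mathcal E_H$. We abbreviate $S\setminus\{e\}$ and $S\cup\{e\}$ to $S-e$ and $S+e$. The next two lemmas describe when embeddings of several sets $S-e$ yield an embedding of $S$.

**Lemma 7.** *Let $e,f\in S$ be disjoint edges. If $H[S-e]$, $H[S-f]$, and $H[\{e,f\}]$ embed into $G$, then so does $H[S]$.*

*Proof.* The edges $e^G$ and $f^G$ are disjoint, so $\Delta_a(T)=0$ whenever $e,f\in T$. Every other $T\subseteq S$ lies in $S-e$ or $S-f$. Now apply Lemma 1. □

Next, let $J\subseteq S$ be nonempty, and choose a nonempty $X_a\subseteq J$ for every label $a$. Put

$$C^H=\bigcup_aV_a^H(J,X_a),\qquad C^G=\bigcup_aV_a^G(J,X_a).$$

A label-preserving bijection $\varphi:C^H\to C^G$ *respects* an edge $y$ if $\varphi(y\cap C^H)=y^G\cap C^G$. It is an *$S$-map to $G$* if it respects every $y\in S$.

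**Lemma 8.** *Suppose that $H[J]\preccurlyeq G$ and that $H[S-e]\preccurlyeq G$ for every $e\in J$. Then $H[S]\preccurlyeq G$ if and only if there is an $S$-map to $G$.*

*Proof.* The hypotheses ensure that $y^G$ exists for all $y\in S$. An embedding of $H[S]$ restricts to an $S$-map.

Conversely, let $\varphi$ be an $S$-map. By Lemma 1, $\Delta_a(T)=0$ for all nonempty $T\subseteq S$ that do not contain $J$. It remains to consider $T=J\cup Y$ with $Y\subseteq S\setminus J$. Every $T'$ with $X_a\cup Y\subseteq T'\subsetneq T$ misses an edge of $J$. Hence (1) gives

$$|V_a^H(T,X_a\cup Y)|-|V_a^G(T,X_a\cup Y)|=\pm\Delta_a(T).$$

The first cell consists of the vertices of $C^H$ that have label $a$ and lie in all edges of $Y$. Thus $\varphi$ maps it onto the second cell, and $\Delta_a(T)=0$. Lemma 1 completes the proof. □

One cell per label therefore suffices for the test, and we are free to choose a small one.

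**Witnesses.** The algorithm maintains the set $\mathcal K$ of closed frequent patterns printed so far. Let $K=|\mathcal K|$. A pattern $P$ is *covered* if $P\preccurlyeq P'$ for some $P'\in\mathcal K$ with the same support. A *witness* is a frequent pattern that is not covered. Two facts follow directly from the definitions.

(W1) A closed frequent pattern is a witness if and only if it is not in $\mathcal K$.

(W2) A pattern that contains a witness and has the same support is a witness.

Fix $H\in\mathcal D$. We identify $S\subseteq\mathcal E_H$ with $H[S]$ and denote its support by $\sigma(S)$, with $\sigma(\emptyset)=\mathcal D$. Let

$$\mathcal K_H=\{Q\subseteq\mathcal E_H:H[Q]\in\mathcal K\}.$$

By edge injectivity, each member of $\mathcal K$ contributes at most one set to $\mathcal K_H$. Since $H\in\sigma(S)$, every pattern with support $\sigma(S)$ embeds into $H$. Consequently, a pattern $S$ is covered if and only if some $Q\in\mathcal K_H$ satisfies $S\subseteq Q$ and $\sigma(Q)=\sigma(S)$. We then say that $Q$ *covers* $S$.

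For the same reason, a pattern $S$ that is not closed lies in a larger pattern $S'\subseteq\mathcal E_H$ with the same support. Some $y\in S'\setminus S$ then makes $S+y$ a pattern, again with that support. Hence every witness can be extended greedily, in polynomial time, to a closed pattern with the same support. By (W1) and (W2), this pattern is new. Our task is thus to find a witness whenever one exists.

**Frames.** Let $J=\{e_1,\dots,e_k\}$ consist of distinct edges of $H$, let $Q_1,\dots,Q_k\in\mathcal K_H$, and put

$$Z=\bigcap_{i=1}^k(Q_i+e_i).$$

In the connected variant, remove from $Z$ all edges disjoint from $e_1$. We call $(e_1,Q_1,\dots,e_k,Q_k)$ a *frame* if $J\subseteq Z$. In that case, every $S$ with $J\subseteq S\subseteq Z$ is a pattern.

Fix a frame. For each label $a$, the $2^{k-1}$ cells $V_a^H(J,X)$ with $e_1\in X\subseteq J$ partition the vertices of $e_1$ with label $a$. Choose $X_a$ to give a smallest of these cells. Then $C^H$ has at most $\lfloor\mu_a(e_1)/2^{k-1}\rfloor$ vertices with label $a$.

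For $J\subseteq S\subseteq Z$, let $\Pi(S)$ be the partition of $C^H$ in which two vertices share a block when they have the same label and lie in the same edges of $S$. An $s$-element set has at most $s!$ partitions, so $\Pi$ takes at most $\beta_k$ values. Further, let

$$\mathcal A=\sigma(J)\cap\bigcap_{i=1}^k\sigma(Z-e_i),\qquad \tau(S)=\sigma(S)\cap\mathcal A.$$

The *state* of $S$ is the pair $(\tau(S),\Pi(S))$. As $S$ grows, $\tau(S)$ can only shrink and $\Pi(S)$ can only become finer. Define

$$\operatorname{cl}(S)=\{y\in Z: S+y\text{ has the same state as }S\}.$$

Call $S$ *saturated* if $\operatorname{cl}(S)=S$ and $|\tau(S)|\ge t$. Saturated sets are frequent patterns.

**Lemma 9.** *For every frame, the following hold.*

(i) *The map $\operatorname{cl}$ is a closure operator on the sets between $J$ and $Z$, and it preserves the state.*

(ii) *For every $L\ge1$, one can list $L$ saturated sets, or all of them if there are fewer, in time $L\cdot\operatorname{poly}(n)$.*

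(iii) *At most $\beta_kK$ saturated sets are covered.*

*Proof.* (i) By Lemma 8, a transaction $G\in\mathcal A$ belongs to $\tau(S)$ exactly when there is an $S$-map to $G$. We claim that $y\in Z$ belongs to $\operatorname{cl}(S)$ if and only if

(a) $y\cap C^H$ is a union of blocks of $\Pi(S)$, and

(b) for every $G\in\tau(S)$, every $S$-map to $G$ respects $y$.

Condition (a) is equivalent to $\Pi(S+y)=\Pi(S)$, and (b) implies $\tau(S+y)=\tau(S)$. It remains to derive (b) for $y\in\operatorname{cl}(S)$. Let $\varphi$ be an $S$-map to $G\in\tau(S)$. Since $G\in\tau(S+y)$, there is also an $(S+y)$-map $\psi$ to $G$. The permutation $\psi^{-1}\varphi$ maps each block of $\Pi(S)$ onto itself. By (a), it maps $y\cap C^H$ onto itself. Hence

$$\varphi(y\cap C^H)=\psi(y\cap C^H)=y^G\cap C^G,$$

which proves the claim.

Clearly $S\subseteq\operatorname{cl}(S)$. Conditions (a) and (b) persist when $S$ is enlarged, so $\operatorname{cl}$ is monotone. They also show that $\Pi(\operatorname{cl}(S))=\Pi(S)$ and that, for each $G\in\mathcal A$, the $S$-maps are exactly the $\operatorname{cl}(S)$-maps. Thus $\operatorname{cl}$ preserves the state. Finally, (a) and (b) are the same conditions for $S$ and for $\operatorname{cl}(S)$, so $\operatorname{cl}$ is idempotent.

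(ii) If $|\tau(J)|<t$, there is no saturated set. Otherwise, start with $\operatorname{cl}(J)$. For each set $W$ found, compute $\operatorname{cl}(W+y)$ for all $y\in Z\setminus W$, and keep the results that are saturated and new. With the sets stored in a trie, this takes polynomial time per set.

Every saturated $W^*$ is reached. Indeed, $\operatorname{cl}(J)\subseteq W^*$. If $W\subsetneq W^*$ has been found and $y\in W^*\setminus W$, then $\operatorname{cl}(W+y)$ is a larger subset of $W^*$. It is saturated because its value of $\tau$ contains $\tau(W^*)$.

(iii) Suppose that $Q$ covers two saturated sets $W$ and $W'$ with $\Pi(W)=\Pi(W')$. From $W\subseteq W\cup W'\subseteq Q$ we get $\sigma(W\cup W')=\sigma(W)$. Moreover, $\Pi(W\cup W')$ is the common refinement of two equal partitions. So $W\cup W'$ has the same state as $W$, and so does every set between them. This gives $W'\subseteq\operatorname{cl}(W)=W$, and by symmetry $W=W'$. Hence each $Q\in\mathcal K_H$ covers at most $\beta_k$ saturated sets. □

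**Candidates.** The *candidates* for $H$ are the following sets of edges:

(C1) all nonempty sets of at most $k$ edges;

(C2) in the connected variant, the connected components of $(Q+e)\cap(Q'+f)$, for all $Q,Q'\in\mathcal K_H$ and all disjoint $e,f\in\mathcal E_H$;

(C3) for every frame, the first $\beta_kK+1$ saturated sets, or all of them if there are fewer.

**Lemma 10.** *If a witness exists, then some candidate for some $H\in\mathcal D$ is a witness.*

*Proof.* A witness is frequent, so it occurs in some $H\in\mathcal D$. Choose an inclusion-minimal witness $S\subseteq\mathcal E_H$. By (C1), we may assume that $|S|>k$. Whenever $e\in S$ and $S-e$ is a pattern, this pattern is frequent and, by minimality, covered. We then choose $Q_e\in\mathcal K_H$ with

$$S\subseteq Q_e+e,\qquad \sigma(Q_e)=\sigma(S-e)\supseteq\sigma(S).\tag{4}$$

*Case 1: the variant is the connected one, and $S$ contains two disjoint edges.* The intersection graph of $S$ is connected and not complete. Such a graph has two nonadjacent nodes, neither of which is a cut node. This is clear if it has no cut node. Otherwise, take a cut node $x$ and two of the components left by its removal. In each of them, choose a node farthest from $x$. Neither chosen node is a cut node, since the shortest paths from $x$ to all other nodes avoid it.

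We thus obtain disjoint $e,f\in S$ such that $S-e$ and $S-f$ are patterns. Put $U=(Q_e+e)\cap(Q_f+f)$. Then $S\subseteq U$, $U-e\subseteq Q_e$, and $U-f\subseteq Q_f$. By (4) and Lemma 7, $H[U]$ embeds into every $G\in\sigma(S)$. The component of $U$ containing $S$ therefore has support $\sigma(S)$. It is a candidate of type (C2), and it is a witness by (W2).

*Case 2: the variant is the unrestricted one, or the edges of $S$ intersect pairwise.* Now $S-e$ is a pattern for every $e\in S$. Choose distinct $e_1,\dots,e_k\in S$ and put $Q_i=Q_{e_i}$. This gives a frame with $J\subseteq S\subseteq Z$. Since $Z-e_i\subseteq Q_i$, (4) yields $\sigma(S)\subseteq\mathcal A$, and so $\tau(S)=\sigma(S)$. By Lemma 9(i),

$$\sigma(S)=\tau(\operatorname{cl}(S))\subseteq\sigma(\operatorname{cl}(S))\subseteq\sigma(S).$$

Thus $\operatorname{cl}(S)$ is saturated, and it is a witness by (W2). If the frame has at most $\beta_kK$ saturated sets, then $\operatorname{cl}(S)$ is a candidate of type (C3). Otherwise, one of the first $\beta_kK+1$ saturated sets is a witness by Lemma 9(iii). □

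**Algorithm 1.** Closed Mining

```
Require: a database D, a threshold t > 0, and an integer k ≥ 1
Ensure:  every closed frequent pattern is printed once

1: 𝒦 := ∅
2: search the candidates (C1)–(C3) of all H ∈ D for a witness
3: if there is none then halt
4: extend the witness greedily to a closed pattern P with the same support
5: print P and add it to 𝒦
6: goto 2
```

*Proof of Theorem 6.* Every pattern printed by Algorithm 1 is closed, frequent, and new. When the algorithm halts, no witness exists by Lemma 10, so the list is complete by (W1).

Consider one execution of line 2, and let $N$ be $n$ plus the total size of $\mathcal K$. For each $H$ there are at most $n^k$ candidates of type (C1) and $N^{O(1)}$ of type (C2).

For $k=1$ there are at most $N^2$ frames. For $k\ge2$, the condition $J\subseteq Z$ implies $e_{i+1}\in Q_i$ for all $i$, with indices modulo $k$. A frame is determined by the $k$ pairs $(Q_i,e_{i+1})$, and each pair has at most $\sum_{Q\in\mathcal K_H}|Q|\le N$ possible values. All frames can therefore be generated by inspecting at most $N^k$ tuples.

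By Lemma 9(ii), the candidates of one frame are listed in time $\beta_kN^{O(1)}$. By Lemma 1, testing whether a candidate is a witness takes time $N^{O(1)}$. There are at most $N$ transactions, and there have been at most $N$ executions of line 2. The time used so far is thus $\beta_kN^{k+O(1)}$. □

### 4.3 Tractable Cases

Increasing $k$ by one costs a factor of $N$ and halves the bound on the number of vertices to be examined. Balancing the two effects gives the upper bounds that match Theorem 4.

**Theorem 11.** *The closed mining problem can be solved in incremental time $N^{\kappa+O(1)}$, where*

$$\kappa=\min\{\log\rho,\ \log(1+\log_n\gamma)\}\le\log n.$$

*It can also be solved in incremental time $\gamma\cdot N^{O(1)}\le r!\cdot N^{O(1)}$.*

*Proof.* For $k=\lfloor\log\rho\rfloor+1$ we have $\mu_a(e)/2^{k-1}<2$ for all $a$ and $e$, so $\beta_k=1$.

For all positive integers $p$ and all integers $\mu\ge0$, we have $(\lfloor\mu/p\rfloor!)^p\le\mu!$. Hence $\beta_k\le\gamma^{1/2^{k-1}}$, which is at most $n$ for $k=\lceil\log(1+\log_n\gamma)\rceil+1$.

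Theorem 6 with the smaller of these two values of $k$ gives the first bound. Taking $k=1$ gives the second. □

**Corollary 12.** *The closed mining problem can be solved in incremental polynomial time if $\rho=O(1)$ or $\gamma=n^{O(1)}$. In particular, this holds for edge injective graphs and for rank $O(\log n/\log\log n)$.*

By Theorem 4(iv), under ETH, neither the constant bound on $\rho$ nor the constant bound on $\log_n\gamma$ can be replaced by a function tending to infinity.

An edge label can be encoded by a private vertex of that edge [5]. Corollary 12 therefore also applies to graphs with pairwise distinct edge labels, whatever their vertex labels are.

## 5 Conclusion and Further Research

Edge injective hypergraphs share the tractability of itemsets for frequent patterns but, under ETH, not for closed patterns. Under that hypothesis, closed mining has complexity $N^{\Theta(\log N)}$. Its exponent is governed by the symmetry within single edges, and requiring the patterns to be connected does not change the bounds.

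The following questions remain open.

(i) Rank $O(\log n/\log\log n)$ is tractable and, under ETH, rank $\omega(\log n)$ is not. Can the factor $r!$ in Theorem 11 be replaced by $2^{O(r)}$? This would close the gap.

(ii) Under SETH, Corollary 5 excludes polynomial delay for $\rho\le4$. Is polynomial delay possible for edge injective graphs, or more generally for $\rho\le3$?

(iii) Is the optimal exponent for fixed $\rho$ exactly $\lfloor\log\rho\rfloor+2$?

(iv) Algorithm 1 stores its entire output and has not been evaluated experimentally. Can the same time bounds be achieved in polynomial space?
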